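\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\KT}{\mathsf{KT}}
\newcommand{\Mns}{M_{\mathsf{NS}}}
\newcommand{\Mbap}{\widehat{M}_{\mathsf{BAP}}}
\newcommand{\Masp}{\widehat{M}_{\mathsf{ASP}}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\lamhat}{\widehat{\lambda}}
\newcommand{\dbar}{\bar{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of the Degree-Sequence Bound for\\[3pt]
Estimation from Fixed Pairwise Comparisons}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that $n$ items are placed at random on the vertices of a graph
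and compared along its edges. Pananjady, Mao, Muthukumar, Wainwright
and Courtade proved that two such experiments suffice to estimate any
strongly stochastically transitive (SST) matrix with mean squared error
of order $n^{-1}\sum_v d_v^{-1/2}$, where the $d_v$ are the degrees.
We give a short proof of this theorem, for the same estimator and under
the same hypotheses, with an explicit constant. The main difficulty is
that the observed pairs are dependent. We handle it by one symmetry
inequality, applied to a block of the matrix and to the blocks obtained
from it by adding a row and a column. No tail bound is used, and no
correlation between edges is computed. We also give a short analysis of
the companion estimator for noisy sorting, and correct the bound
originally stated for it when the signal is weak.
\end{abstract}

\section{Introduction}

In tournaments, surveys and preference experiments, the pairs that can
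be compared are often prescribed by a graph $G=(V,E)$. One would
nevertheless like to predict the outcome of every comparison, including
those that were never made. Strong stochastic transitivity is a natural
assumption for this purpose, since it requires only that a better item
do at least as well as a worse one against every opponent.

Pananjady et al.~\cite{PMMWC} found that the feasibility of this task
depends on how the items are placed on the graph. An adversarial
placement rules out consistent estimation on many graphs. Their main
positive result is that under random placement, efficient estimators
have risk at most a constant times
\[
 D := \frac1n\sum_{v\in V}\frac{1}{\sqrt{d_v}}
\]
on every graph without isolated vertices. This is their Theorem~4 for
the full SST class, and their Theorem~2 treats the noisy sorting
subclass.\footnote{Statements and numbering refer to the arXiv version
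of July 2017. We have not compared them with the text of the journal
version.}

\paragraph{Our Contributions:}
Theorem~\ref{thm:sst} is the SST theorem of~\cite{PMMWC} at full
strength. Its estimator averages observations over blocks, so one must
bound the expected reciprocal of the number of observations in a block.
The original proof computes the probability of each configuration of two
edges, expands and estimates the variance of the count, applies
Chebyshev's inequality, and then compares three functionals of the
degree sequence. We avoid this calculation altogether. By symmetry, the
expected weight of an entry in the average over a block $B$ is at most
$1/|B|$. Any other pair of items can be brought into the block by adding
one row and one column, and so obeys a similar bound. Summing over all
pairs gives the required estimate, because the total number of
observations is not random (Lemma~\ref{lem:block}). The rest of the
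proof also shortens. One inequality covers both the blocking error and
the sorting error, and a variance bound for the scores replaces the
sub-Gaussian analysis.

Theorem~\ref{thm:ns} treats noisy sorting. Here, exchanging two items
replaces a case analysis, conditional tail bounds and a theta function
identity. The Frobenius bound in~\cite[Theorem~2]{PMMWC} is false as
stated when the signal vanishes (Proposition~\ref{prop:null}). We prove
a corrected bound, which retains the uniform rate $D$.

\paragraph{Related Work:}
The closest work is~\cite{PMMWC}, and we know of no other proof of its
degree-sequence bound. We take from it the estimators, the separation of
sorting error from averaging error, and the use of rearrangement to
control the former. The symmetry in Lemma~\ref{lem:block}(a) is that of
its Lemma~8. Our point is that this symmetry already yields the harder
Lemma~9.

Grouping the rows of a monotone matrix by their sums goes back to
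Chatterjee~\cite{Cha} and Shah et al.~\cite{SBGW}, and sorting by
empirical scores was analyzed in~\cite{CM,SBW}. Our treatment of block
averages follows the usual one for partitioning
estimates~\cite[Chapter~4]{GKKW}, where the counts are binomial. The
argument that we use for dependent counts is a form of size
biasing~\cite{AGK}. The count of acyclic orientations in
Section~\ref{sec:nsproof} is classical; see~\cite{KS} and its
references. Later work gives faster rates under uniform sampling of
entries~\cite{MWR,MPW}, and guarantees on general graphs for the
Bradley--Terry model~\cite{HLX}, but these settings differ from the one
considered here.

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$ and use the convention $0/0=0$. The graph
$G$ is simple, with $n\ge2$ vertices, none of them isolated. It has $m$
edges and average degree $\dbar=2m/n$. Since $t\mapsto t^{-1/2}$ is
convex,
\begin{equation}\label{eq:jensen}
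 \dbar^{\,-1/2}\le D .
\end{equation}
The Kendall tau distance $\KT(\pi,\pi')$ is the number of unordered
pairs that the permutations $\pi$ and $\pi'$ order differently.

\section{Background and Problem Formulation}

\subsection{Pairwise comparison models}

For a permutation $\pi$ of $[n]$, let $\CC(\pi)$ be the set of matrices
$M\in[0,1]^{n\times n}$ such that, for all $i,j,k$,
\[
 M_{ij}+M_{ji}=1,\qquad\text{and}\qquad
 M_{ij}\ge M_{kj}\ \text{ if }\ \pi(i)<\pi(k).
\]
This closed convex set consists of the comparison matrices that are
bivariate isotonic when the items are listed in the order $\pi$. A
matrix is SST if it lies in some $\CC(\pi)$. The noisy sorting
matrices~\cite{BM} are the special cases
\[
 [\Mns(\pi,\lambda)]_{ij}
 =\tfrac12+\lambda\,\mathrm{sgn}\big(\pi(j)-\pi(i)\big),
 \qquad 0\le\lambda\le\tfrac12 .
\]
The unknown matrix is $M^*\in\CC(\pi^*)$, and the \emph{score} of item
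$i$ is $\tau^*_i=\frac1{n-1}\sum_{j\ne i}M^*_{ij}$. The scores are
non-increasing in the rank $\pi^*(i)$.

\subsection{Average-case observation model}

Draw independent outcomes $Y_{ij}\sim\mathrm{Ber}(M^*_{ij})$ for all
$i<j$, and set $Y_{ji}=1-Y_{ij}$. Independently, draw a uniform bijection
$x:V\to[n]$, which places item $x_v$ on vertex $v$. Let $\Ob_{ij}=1$ if
items $i$ and $j$ occupy adjacent vertices, and $\Ob_{ij}=0$ otherwise.
A \emph{sample} consists of the design $\Ob$ and the outcomes $Y_{ij}$
with $\Ob_{ij}=1$.

The \emph{empirical score} $\tauhat_i$ is the fraction of its observed
comparisons that item $i$ wins. We let $\pihat$ be any ranking by
non-increasing empirical score, with no restriction on how ties are
broken.

\section{Main results}

We describe each estimator before stating its guarantee. All proofs are
in Section~\ref{sec:proofs}.

\subsection{Two random designs: SST matrix estimation}

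The Block-Average-Project estimator of~\cite{PMMWC} uses two independent
samples. Put $S=nD$.
\begin{enumerate}
\item[(1)] {\bf Blocking step:} Compute $\tauhat$ and $\pihat$ from the
first sample. Partition the items into \emph{classes}, namely the
nonempty sets among\footnote{We write the bins of~\cite{PMMWC} as
half-open intervals, so that they also cover non-integer values.}
\[
 \big\{i:\lfloor(a-1)S\rfloor\le n\tauhat_i<\lfloor aS\rfloor\big\},
 \qquad a=1,2,\dots
\]
\item[(2)] {\bf Averaging step:} For each pair of classes $A,C$, fill
the block $A\times C$ with the average of its entries observed in the
second sample, or with $1/2$ if there are none. Call the result $\Mt$.
\item[(3)] {\bf Projection step:} Let $\Mbap$ be the point of
$\CC(\pihat)$ nearest to $\Mt$ in Frobenius norm.
\end{enumerate}
Since $1\le S\le n$, each bin has length at most $S+1\le2S$, and at most
$(n+1)/S+1\le 3n/S$ bins meet $[0,n]$. Writing $K$ for the number of
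classes, we therefore have
\begin{equation}\label{eq:classes}
 K\le 3/D,\qquad\text{and}\qquad
 |\tauhat_i-\tauhat_k|\le2D\ \text{ if $i$ and $k$ share a class}.
\end{equation}

\begin{theorem}[{\cite[Theorem~4]{PMMWC}}]\label{thm:sst}
For every graph $G$ without isolated vertices and every SST matrix $M^*$,
\[
 \EE\Big[\frac1{n^2}\|\Mbap-M^*\|_F^2\Big]
 \le\frac{64}{n}\sum_{v\in V}\frac1{\sqrt{d_v}} .
\]
\end{theorem}

\subsection{One random design: noisy sorting matrix estimation}

The Average-Sort-Project estimator of~\cite{PMMWC} uses one sample. Let
$q$ be the fraction of the $m$ comparisons won by the item that $\pihat$
ranks higher. If $\pihat$ is taken to be the true ranking, the maximum
likelihood estimate of $\lambda$ is $\lamhat=\max\{q-1/2,0\}$. The
estimator is $\Masp=\Mns(\pihat,\lamhat)$.

\begin{theorem}\label{thm:ns}
For every graph $G$ without isolated vertices and
$M^*=\Mns(\pi^*,\lambda^*)$,
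\begin{subequations}
\begin{align}
 \lambda^*\,\EE\big[\KT(\pi^*,\pihat)\big]&\le n^2D,\label{eq:kt}\\
 \EE\Big[\frac1{n^2}\|\Masp-M^*\|_F^2\Big]
 &\le 12\,\frac{\log(1+\dbar)}{\dbar}+112\,\lambda^*D\;\le\;68D .
 \label{eq:ns}
\end{align}
\end{subequations}
\end{theorem}

Inequality~\eqref{eq:kt} is the ranking bound
of~\cite[Theorem~2]{PMMWC}. The Frobenius bound stated there is of order
$1/m+(n\log n)/m^2+\lambda^*D$. By~\eqref{eq:jensen}, it follows
from~\eqref{eq:ns} whenever $\lambda^*$ is at least a constant times
$\log(1+\dbar)/\sqrt{\dbar}$, and in particular whenever $\lambda^*$ is
bounded away from zero. It cannot hold for all $\lambda^*$, as the next
result shows.

\begin{proposition}\label{prop:null}
If $G$ is $d$-regular and $\lambda^*=0$, then
$\EE\big[n^{-2}\|\Masp-M^*\|_F^2\big]\ge 1/(32d)$.
\end{proposition}

In this case the originally stated bound is $O(\log n/(nd))$. The
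discrepancy comes from the tail bound for the term $T_3^\pi$ in the
original proof, whose exponent lacks a factor $1/m$. The proposition
also shows that the first term in~\eqref{eq:ns} is necessary, up to its
logarithm.

\section{Proofs}\label{sec:proofs}

From now on we write $M,\tau,\lambda$ for $M^*,\tau^*,\lambda^*$, and put
$\eps_i=|\tauhat_i-\tau_i|$.

\subsection{Three lemmas}

The first lemma is the key step. A \emph{rectangle} is a set
$B=A\times C$, where $A,C\subset[n]$ are nonempty and disjoint. Let
$N_B=\sum_{(k,\ell)\in B}\Ob_{k\ell}$ count its observed entries.

\begin{lemma}\label{lem:block}
Every fixed rectangle $B=A\times C$ satisfies
\[
 \text{\rm(a)}\quad
 \EE\Big[\frac{\Ob_{k\ell}}{N_B}\Big]\le\frac1{|B|}
 \ \text{ for }(k,\ell)\in B,
 \qquad\quad
 \text{\rm(b)}\quad
 \EE\Big[\frac{|B|}{N_B+1}\Big]\le\frac{8n}{\dbar}\big(|A|+|C|\big).
\]
\end{lemma}

The second lemma bounds the error of the empirical scores.

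\begin{lemma}\label{lem:score}
For each vertex $v$ we have $\EE[\eps_{x_v}]\le1/(2\sqrt{d_v})$.
Consequently, $\EE\sum_i\eps_i\le nD/2$.
\end{lemma}

The third says that $M$ changes little when items are exchanged for
others of similar score.

\begin{lemma}\label{lem:mix}
For every doubly stochastic $n\times n$ matrix $P$,
\[
 \Delta(P):=\sum_{i,j,k,\ell}P_{ik}P_{j\ell}\,(M_{k\ell}-M_{ij})^2
 \le2n\sum_{i,k}P_{ik}\,|\tau_i-\tau_k| .
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:block}}

Permuting the items within $A$ and within $C$ preserves both $N_B$ and
the law of $\Ob$. Hence the $|B|$ variables $\Ob_{k\ell}/N_B$,
$(k,\ell)\in B$, have the same mean. Their sum is at most one, which
proves~(a).

For (b), put $s=|A|+|C|$ and take \emph{any} two distinct items
$k,\ell$. The pair $(k,\ell)$ lies in the rectangle
\[
 B'=\big((A\cup\{k\})\setminus\{\ell\}\big)\times
    \big((C\cup\{\ell\})\setminus\{k\}\big).
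\]
Each side loses at most one element and remains nonempty, so
$|B'|\ge|B|/4$. Each side gains at most one element, so
$N_{B'}\le N_B+s+1\le2s(N_B+1)$. Part (a) for $B'$ now gives
\[
 \EE\Big[\frac{\Ob_{k\ell}}{N_B+1}\Big]
 \le2s\,\EE\Big[\frac{\Ob_{k\ell}}{N_{B'}}\Big]\le\frac{8s}{|B|}.
\]
Sum over the fewer than $n^2$ pairs $(k,\ell)$. Since
$\sum_{k\ne\ell}\Ob_{k\ell}=n\dbar$ for every placement, we
obtain~(b). \qed

\subsubsection{Proof of Lemma~\ref{lem:score}}

Condition on $x_v=i$. The opponents of $i$ are drawn uniformly without
replacement from the other items, so $\tauhat_i$ is an average of $d_v$
Bernoulli variables with mean $\tau_i$. The product of any two of them
has mean
\[
 \frac{(n-1)^2\tau_i^2-\sum_{j\ne i}M_{ij}^2}{(n-1)(n-2)}\le\tau_i^2,
\]
because $\sum_{j\ne i}M_{ij}^2\ge(n-1)\tau_i^2$. Their covariances are
thus nonpositive, and $\EE[\eps_i^2\mid x_v=i]\le1/(4d_v)$. The claims
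follow by the Cauchy--Schwarz inequality and by summing over $v$. \qed

\subsubsection{Proof of Lemma~\ref{lem:mix}}

Of any two rows of $M$, one dominates the other entrywise. Since also
$M_{ij}+M_{ji}=1$, we have
\[
 \sum_j|M_{ji}-M_{jk}|=\sum_j|M_{ij}-M_{kj}|=(n-1)|\tau_i-\tau_k| .
\]
Now use
$(M_{k\ell}-M_{ij})^2\le|M_{k\ell}-M_{ij}|
\le|M_{k\ell}-M_{kj}|+|M_{kj}-M_{ij}|$.
Summing out $i$ in the first term and $\ell$ in the second gives
\[
 \Delta(P)\le\sum_{j,\ell}P_{j\ell}\sum_k|M_{k\ell}-M_{kj}|
 +\sum_{i,k}P_{ik}\sum_j|M_{kj}-M_{ij}|
 =2(n-1)\sum_{i,k}P_{ik}|\tau_i-\tau_k| ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:sst}}

\paragraph{Averaging.}
Condition on the first sample, which fixes the classes. Let $(\Ob,Y)$
refer to the second sample, and let $\EE_2$ denote expectation over it.
Consider an entry $(i,j)$ of a block $B=A\times C$.

Suppose that $A\ne C$. Given $\Ob$, the estimate $\Mt_{ij}$ is an
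average of $N_B$ independent Bernoulli variables, or equals $1/2$ if
$N_B=0$. In the first case its variance is at most $1/(4N_B)$, and we
bound its squared bias by Jensen's inequality. In the second case its
squared error is at most $1/4$. In both cases,
\[
 \EE_2\big[(\Mt_{ij}-M_{ij})^2\mid\Ob\big]
 \le\sum_{(k,\ell)\in B}\frac{\Ob_{k\ell}}{N_B}(M_{k\ell}-M_{ij})^2
 +\frac1{2(N_B+1)} .
\]
The two parts of Lemma~\ref{lem:block} bound the two terms, and yield
\begin{equation}\label{eq:entry}
 \EE_2\big[(\Mt_{ij}-M_{ij})^2\big]
 \le\frac1{|B|}\sum_{(k,\ell)\in B}(M_{k\ell}-M_{ij})^2
 +\frac{4n\,(|A|+|C|)}{\dbar\,|B|}.
\end{equation}
If $A=C$, then $\Mt_{ij}=1/2$, since $Y_{k\ell}+Y_{\ell k}=1$. This is
also the mean of $M$ over $B$, so~\eqref{eq:entry} holds by Jensen's
inequality.

Let $P_{ik}=1/|A|$ if $i$ and $k$ lie in the same class $A$, and
$P_{ik}=0$ otherwise. This matrix is doubly stochastic.
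Summing~\eqref{eq:entry} over all entries, and using
$\sum_{A,C}(|A|+|C|)=2nK$, gives
\[
 \EE_2\|\Mt-M\|_F^2\le\Delta(P)+8n^2K/\dbar .
\]
By~\eqref{eq:jensen} and~\eqref{eq:classes}, we have $K/\dbar\le3D$, and
$|\tau_i-\tau_k|\le2D+\eps_i+\eps_k$ within a class.
Lemmas~\ref{lem:mix} and~\ref{lem:score} therefore imply that
\begin{equation}\label{eq:avg}
 \EE\|\Mt-M\|_F^2
 \le2n\Big(2nD+2\,\EE\sum_i\eps_i\Big)+24n^2D\le30n^2D .
\end{equation}

\paragraph{Projection.}
Let $\phi=(\pi^*)^{-1}\circ\pihat$, so that the true rank of $\phi(i)$
is the estimated rank of $i$. The matrix $M'_{ij}=M_{\phi(i)\phi(j)}$
lies in $\CC(\pihat)$. Matching two lists of numbers in sorted order
minimizes their $\ell_1$ distance, because
$|a-b|+|a'-b'|\le|a-b'|+|a'-b|$ when $a\le a'$ and $b\le b'$. Hence
$\sum_i|\tau_{\phi(i)}-\tauhat_i|\le\sum_i\eps_i$.
Lemma~\ref{lem:mix} for the permutation matrix of $\phi$ gives
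\begin{equation}\label{eq:sort}
 \EE\|M'-M\|_F^2\le2n\,\EE\sum_i|\tau_{\phi(i)}-\tau_i|
 \le4n\,\EE\sum_i\eps_i\le2n^2D .
\end{equation}
The projection $\Pi$ onto the closed convex set $\CC(\pihat)$ is
nonexpansive, so
\[
 \|\Mbap-M\|_F\le\|\Pi(\Mt)-\Pi(M)\|_F+\|\Pi(M)-M\|_F
 \le\|\Mt-M\|_F+\|M'-M\|_F .
\]
By~\eqref{eq:avg} and~\eqref{eq:sort}, we conclude that
$\EE\|\Mbap-M\|_F^2\le2(30+2)n^2D=64n^2D$. \qed

\subsection{Proof of Theorem~\ref{thm:ns}}\label{sec:nsproof}

Call a pair of items \emph{inverted} if $\pihat$ and $\pi^*$ order it
differently, and let $I$ be the number of observed inverted pairs. For a
permutation $\pi$, let
$Z_\pi=\sum_{\pi(i)<\pi(j)}\Ob_{ij}(Y_{ij}-M_{ij})$. Then
$m(q-1/2-\lambda)=Z_{\pihat}-2\lambda I$ and
$|\lamhat-\lambda|\le|q-1/2-\lambda|$. Moreover, $I\le m$ and
$\|\Mns(\pihat,\lambda)-M\|_F^2=8\lambda^2\KT(\pi^*,\pihat)$. Two
applications of $(a+b)^2\le2a^2+2b^2$ give
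\[
 \frac1{n^2}\|\Masp-M\|_F^2
 \le\frac{16\lambda^2\KT(\pi^*,\pihat)}{n^2}+\frac{16\lambda^2I}{m}
 +\frac{4\max_\pi Z_\pi^2}{m^2}.
\]
The first inequality in~\eqref{eq:ns} thus follows from~\eqref{eq:kt}
and the two bounds
\begin{subequations}
\begin{align}
 \lambda\,\EE[I]&\le6mD,\label{eq:inv}\\
 \EE\big[\max_\pi Z_\pi^2\big]&\le3m^2\log(1+\dbar)/\dbar .
 \label{eq:noise}
\end{align}
\end{subequations}
The second follows from $\lambda\le1/2$,
$\log(1+\dbar)\le\sqrt{\dbar}$ and~\eqref{eq:jensen}. In
proving~\eqref{eq:kt} and~\eqref{eq:inv}, we may assume that $\lambda>0$.

\paragraph{Proof of claim~\eqref{eq:kt}:}
An inverted pair $\{i,j\}$ satisfies $|\tau_i-\tau_j|\le\eps_i+\eps_j$.
Labeling it so that $\eps_i\ge\eps_j$, we get
$|\tau_j-\tau_i|\le2\eps_i$. The scores form an arithmetic progression
with step $2\lambda/(n-1)$, so
\begin{equation}\label{eq:count}
 \#\{j\ne i:|\tau_j-\tau_i|\le2t\}\le2(n-1)t/\lambda
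 \qquad\text{for all $i$ and all $t\ge0$}.
\end{equation}
Hence $\lambda\KT(\pi^*,\pihat)\le2n\sum_i\eps_i$, and
Lemma~\ref{lem:score} proves the claim.

\paragraph{Proof of claim~\eqref{eq:inv}:}
Fix adjacent vertices $u,v$ and any vertex $w\ne u$. Exchange the items
on $v$ and $w$, keeping the full array $Y$ fixed. This preserves the law
of $(x,Y)$. It replaces at most one opponent of $x_u$, and so changes
$\eps_{x_u}$ by at most $1/d_u$. Therefore
\[
 p_{uv}:=\Pr\big\{|\tau_{x_v}-\tau_{x_u}|\le2\eps_{x_u}\big\}
 \le\Pr\big\{|\tau_{x_w}-\tau_{x_u}|\le2(\eps_{x_u}+1/d_u)\big\}.
\]
Average over the $n-1$ choices of $w$. By~\eqref{eq:count} and
Lemma~\ref{lem:score}, we obtain
$\lambda p_{uv}\le2\,\EE[\eps_{x_u}+1/d_u]\le3/\sqrt{d_u}$. As in the
previous paragraph, $\EE[I]$ is at most the sum of $p_{uv}$ over ordered
adjacent pairs. Thus
\[
 \lambda\,\EE[I]\le3\sum_u\sqrt{d_u}\le3n\sqrt{\dbar}
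 =6m/\sqrt{\dbar}\le6mD .
\]

\paragraph{Proof of claim~\eqref{eq:noise}:}
Condition on the placement. The variable $Z_\pi$ depends on $\pi$ only
through the acyclic orientation that $\pi$ induces on $G$. Such an
orientation is determined by its out-degrees: find a vertex of
out-degree zero, direct its edges toward it, delete it, update the
out-degrees and repeat. There are therefore
$R\le\prod_v(1+d_v)\le(1+\dbar)^n$ orientations to consider. Each
$Z_\pi$ is a sum of $m$ independent centered Bernoulli variables, so
Hoeffding's inequality~\cite{Hoe} gives
$\Pr\{Z_\pi^2>t\}\le2e^{-2t/m}$. By a union bound,
\[
 \EE\big[\max_\pi Z_\pi^2\big]
 \le\int_0^\infty\min\{1,2Re^{-2t/m}\}\,dt
 =\frac m2\big(1+\log(2R)\big)\le\frac{3mn}{2}\log(1+\dbar),
\]
where the last step uses $n\ge2$ and $\dbar\ge1$. Substituting
$n=2m/\dbar$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:null}}

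Fix an edge, and let $a$ and $b$ count the wins of its two endpoints on
their other edges. These are independent $\mathrm{Bin}(d-1,1/2)$
variables, independent of the outcome on the edge. If $a=b$, the winner
of the edge is ranked above the loser. If $a\ne b$, then with
probability $1/2$ the endpoint with more other wins also wins the edge,
and is then ranked higher. Averaging over edges,
\[
 \EE[\lamhat]\ge\EE[q]-\frac12\ge\frac12\Pr\{a=b\}
 =\frac12\binom{2d-2}{d-1}4^{1-d}\ge\frac1{4\sqrt d}.
\]
The risk equals $\frac{n-1}{n}\EE[\lamhat^2]$, which is therefore at
least $1/(32d)$. \qed

\section{Discussion}

The proof of Theorem~\ref{thm:sst} shows where the graph matters. The
degree sequence enters only through the accuracy of the scores in the
first sample. The second design enters only through
Lemma~\ref{lem:block}, which uses its invariance under relabeling and
its number of edges. The theorem therefore holds, with the same
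constant, if the second sample is taken on any other graph on $n$
vertices with average degree at least $D^{-2}$.

We have not revisited the lower bounds of~\cite{PMMWC}, and we leave two
questions open. Our proof, like the original, needs the classes to be
independent of the second sample. Does the Block-Average-Project
estimator keep its rate when one sample is used for both steps? And can
the logarithm in~\eqref{eq:ns} be removed, so as to match
Proposition~\ref{prop:null}?

\end{document}
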